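# Battery Placement without Kirchhoff's Second Law: A Trichotomy for Minor-Closed Topologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much of the attainable cost saving is lost when an unlimited-capacity battery is placed using ordinary network flows and the grid then operates under DC power flow. We assume a common generation cost at each time, buses that can serve their own demand, no parallel lines, and admittances and line capacities that each vary by at most a fixed factor. For every proper minor-closed class of topologies, we determine the worst-case loss factor on grids with at most $n$ buses, up to a constant. Only three orders occur: $1$, $\log n$ and $\sqrt n$. Three explicit graph families decide which one applies. The loss is bounded on weakly-cyclic grids, logarithmic on outerplanar grids, and of order $\sqrt n$ on series-parallel and planar grids. The lower bounds need only identical lines and four time periods. The same trichotomy holds for the competitive ratio of electrical oblivious routing on simple unweighted graphs.

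## I. Introduction

A battery lowers generation cost by moving energy from cheap periods to expensive ones. Congestion limits how much energy can reach it and leave it, so its value depends on where it is installed. Thrampoulidis et al. [1] studied the structure of optimal storage placements, and Qin et al. [2] gave conditions under which the value of a placement is submodular.

Recently, Sun, Wei and Yi [3] reduced the placement of one large battery to two *Maxflow problems*, which measure the largest power flow into and out of a bus. They point out that these differ from classical flow problems because they include Kirchhoff's second law. They solve them on trees and, for identical lines, on weakly-cyclic grids, where no line lies on two cycles. They identify the second law as the obstacle in other topologies.

A planner could simply omit that law. The resulting transport model is used in planning, and its effect on siting decisions has been examined numerically [4]. In the setting of [3], it replaces each Maxflow problem by a minimum cut, a direct generalization of the weighted degree.

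The closest theoretical work concerns electrical oblivious routing. Its competitive ratio on an unweighted graph is the largest $\ell_1$ norm of a unit current between adjacent vertices [5], [6]. On graphs with $m$ edges this ratio is $O(\sqrt m)$, which is tight [6]. It is $O(\log n)$ on expanders, square lattices and hypercubes [5], [6], and its optimal dependence on expansion is known [7]. The average of the norm over all edges is $O(\log^2 n)$ [8], which Gurel-Gurevich, Nachmias and Sachdeva improved to $O(\log n)$ (see [9, Lemma 3]). Goranci et al. [9] obtain ratio $O(\log n)$ on every graph when the resistances may be chosen freely. In a power grid, however, the admittances are given, a single line can be the bottleneck, and expansion may be poor. We know of no earlier classification of this ratio by excluded minors.

In this study we ask two questions. On which topologies can a battery be placed well without Kirchhoff's second law? Where it cannot, how fast does the loss grow?

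Our contributions, for grids with comparable lines and no parallel lines, are the following:

- We prove that on every proper minor-closed class the worst-case loss factor is $\Theta(1)$, $\Theta(\log n)$ or $\Theta(\sqrt n)$, and we characterize each case.
- We obtain the same classification for electrical oblivious routing. The main step is a pair of upper bounds on the length of an electrical flow under excluded minors.
- We give bounds with explicit constants for weakly-cyclic and outerplanar grids with identical lines.

Throughout, a prime denotes the transpose, $\mathbf 1$ is the all-ones vector, and $\chi_i$ is the $i$-th unit vector. A *minor* of a graph is obtained by deleting vertices and edges and contracting edges, with loops and parallel edges discarded. A class closed under this operation is *proper* if it omits some graph.

Section II introduces the model. Section III presents the classification, the lower bounds and the explicit bounds. Section IV derives the main upper bounds from four lemmas, and Section V concludes. The four lemmas are proved in the appendix.

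## II. Model

### A. DC Power Flow

Let $G=(N,E)$ be a connected simple graph with $n\ge2$ buses and $m$ lines. Line $e$ has admittance $y_e$ and capacity $f_e$. Let $Q\in\mathbb R^{m\times n}$ be the signed incidence matrix, and put $A=\operatorname{diag}(y)Q$ and $B=Q'A$. At time $t\in\{1,\dots,T\}$, the vectors $g_t$, $\tilde g_t$ and $d_t$ denote generation, generation capacity and demand.

**Assumption 1 (Homogeneous cost).** At time $t$, generation costs $c(t)>0$ per unit at every bus.

**Assumption 2 (Self-sufficiency).** We have $0\le d_t\le\tilde g_t$ for all $t$.

**Assumption 3 (Comparable lines).** For a fixed $\kappa\ge1$, all $y_e$ and $f_e$ lie in $[1,\kappa]$.

The case $\kappa=1$ of identical lines is the setting of the weakly-cyclic algorithm in [3].

### B. Optimal Battery Placement

Let $u_t\in\mathbb R$ be the discharge of a battery at bus $b$. Since its capacity is unlimited and its initial charge is free, the only storage constraint is $\sum_tu_t=0$ [3, Theorem 1]. Total generation at time $t$ is $\mathbf 1'd_t-u_t$, so the optimal *saving* is

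$$
\begin{aligned}
S(b)=\max\quad&\sum_t c(t)u_t\\
\text{s.t.}\quad&g_t+u_t\chi_b-d_t=Q'x_t,\\
&-f\le x_t\le f,\qquad 0\le g_t\le\tilde g_t,\\
&\textstyle\sum_tu_t=0,\\
&x_t=A\theta_t .
\end{aligned}\tag{P}
$$

Here $x_t$ is the vector of line flows and $\theta_t$ is the vector of phase angles. The last constraint is Kirchhoff's second law.

### C. Cut-Based Placement

Let $\hat S(b)$ be the value of (P) without its last constraint. By the max-flow min-cut theorem, the maximum inflow and outflow of [3] then become

$$
\begin{aligned}
\hat F^{\rm in}_{b,t}&=\min_{b\in X\subseteq N}\Big\{f(\partial X)+\sum_{i\in X\setminus\{b\}}(\tilde g_{i,t}-d_{i,t})\Big\},\\
\hat F^{\rm out}_{b,t}&=\min_{b\in X\subseteq N}\Big\{f(\partial X)+\sum_{i\in X\setminus\{b\}}d_{i,t}\Big\},
\end{aligned}\tag{1}
$$

where $f(\partial X)$ is the total capacity of the lines leaving $X$. The choice $X=\{b\}$ gives the weighted degree. The value $\hat S(b)$ is the maximum of $\sum_tc(t)u_t$ subject to $\sum_tu_t=0$ and

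$$-\hat F^{\rm in}_{b,t}-\tilde g_{b,t}+d_{b,t}\le u_t\le \hat F^{\rm out}_{b,t}+d_{b,t}.$$

A *cut-based placement* is a bus $\hat b$ that maximizes $\hat S$. Finding it requires no knowledge of the admittances.

**Definition 1 (Placement loss).** The loss of $G$ is

$$\Lambda_\kappa(G)=\sup\frac{\max_bS(b)}{S(\hat b)}.$$

The supremum runs over all horizons and data satisfying Assumptions 1–3 with $\max_b\hat S(b)>0$, and over all cut-based placements $\hat b$.

Both savings in this ratio obey the second law. Only the choice of the bus ignores it.

### D. Electrical Length

For a line $e$, the vector $h^e=B^+Q'\chi_e$ is the potential of a unit current between the ends of $e$. Here $B^+$ is the pseudoinverse.

**Definition 2 (Electrical length).** Let $\rho_\kappa(G)$ be the supremum of $\|Qh^e\|_1$ over all lines $e$ and all admittances in $[1,\kappa]$.

Thus $\rho_1(G)$ is the competitive ratio of electrical oblivious routing. The next lemma adapts the argument of [5], [6] to savings.

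**Lemma 1.** *Under Assumptions 1–3, every bus satisfies $S(b)\le\hat S(b)\le\kappa^2\rho_\kappa(G)S(b)$. Moreover,*

$$\Lambda_\kappa(G)\le\kappa^2\rho_\kappa(G)\le\kappa^2\sqrt m .$$

*Proof.* Clearly $S\le\hat S$. Put $R=\kappa^2\rho_\kappa(G)$. A unit current has $\ell_1$ norm at least one, so $R\ge1$.

Let $(g,u,x)$ attain $\hat S(b)$, and set $\theta_t=B^+Q'x_t$. Then $Q'A\theta_t=Q'x_t$. By the symmetry of $B^+$,

$$|(A\theta_t)_e|=y_e\,|(Qh^e)'x_t|\le R\le Rf_e .$$

Hence generation $d_t+(g_t-d_t)/R$, discharge $u_t/R$ and angles $\theta_t/R$ are feasible for (P). The generation limits hold by Assumption 2 and convexity. This gives $\hat S(b)\le RS(b)$, and therefore $\max_bS(b)\le\hat S(\hat b)\le RS(\hat b)$.

Finally, let $r=(Qh^e)_e$. The energy of the unit current equals $r$ and all admittances are at least one, so $r^2\le\|Qh^e\|_2^2\le r$. Thus $r\le1$, and Cauchy–Schwarz gives $\|Qh^e\|_1\le\sqrt m$. ∎

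## III. Theoretical Analysis

### A. Three Regimes

For $k\ge3$ we define three graphs. Each has a distinguished line $az$.

- The *theta graph* $\mathsf{Th}_k$ consists of $az$ and $k$ internally disjoint $a$–$z$ paths, each with $k$ internal buses.
- The *necklace* $\mathsf{Nk}_k$ has buses $a=j_0,j_1,\dots,j_k=z$, the line $az$, and $k$ internally disjoint paths of length two between each pair $j_{i-1},j_i$.
- The graph $\nabla_k$ has buses $0,1,\dots,2^k$, with $a=0$ and $z=2^k$. Its lines are $\{p2^r,(p+1)2^r\}$ for $0\le r\le k$ and $0\le p<2^{k-r}$.

In each family, the graph of index $k$ is a minor of the next one. Theta graphs are the standard example of a long electrical flow [8, Example 1.1]. The graphs $\nabla_k$ are outerplanar, and every outerplanar graph is a minor of one of them [10, 2.4].

**Theorem 1.** *Fix $\kappa\ge1$ and a proper minor-closed class $\mathcal G$ that contains a graph with a line. Let $\Lambda(n)$ be the maximum of $\Lambda_\kappa(G)$ over connected $G\in\mathcal G$ with between $2$ and $n$ buses.*

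1. *If $\mathcal G$ contains all theta graphs or all necklaces, then $\Lambda(n)=\Theta(\sqrt n)$.*
2. *Otherwise, if $\mathcal G$ contains all outerplanar graphs, then $\Lambda(n)=\Theta(\log n)$.*
3. *Otherwise, $\Lambda(n)=\Theta(1)$.*

*The same statement holds with $\rho_\kappa$ in place of $\Lambda_\kappa$. The constants depend only on $\mathcal G$ and $\kappa$.*

In particular, no such class has an intermediate rate such as $\sqrt{\log n}$, $\log^2n$ or $n^{1/3}$.

Series-parallel and planar grids fall in the first case. Outerplanar grids fall in the second, as do grids with no $K_{2,r}$ minor for fixed $r\ge3$. Weakly-cyclic grids fall in the third.

Wheels and their minors also fall in the third case. Each of them has a bus whose removal leaves maximum degree at most two, which fails for all three families. Thus the loss can be bounded even when $n-1$ lines join a bus to a single component, the situation singled out as difficult in [3].

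Theorem 1 follows from two results.

**Theorem 2 (Upper bounds).** *For every $k\ge3$ and $\kappa\ge1$ there is a constant $C$ with the following property. If $G$ has neither $\mathsf{Th}_k$ nor $\mathsf{Nk}_k$ as a minor, then $\rho_\kappa(G)\le C\log n$. If $G$ also has no $\nabla_k$ minor, then $\rho_\kappa(G)\le C$.*

**Theorem 3 (Lower bounds).** *On each of $\mathsf{Th}_k$, $\mathsf{Nk}_k$ and $\nabla_k$ there is an instance with identical lines and $T=4$ whose cut-based placement $\hat b$ is unique and satisfies $\max_bS(b)\ge (k/6)S(\hat b)$. The instance can be chosen to have distinct costs, $\tilde g_{i,t}>d_{i,t}$, and every demand larger than the line capacity, as assumed in [3].*

*Proof of Theorem 1.* The graphs $\mathsf{Th}_k$ and $\mathsf{Nk}_k$ have $O(k^2)$ buses, and $\nabla_k$ has $2^k+1$. Theorem 3 and Lemma 1 therefore give the lower bounds in cases 1 and 2. In case 3, both quantities are at least one.

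Graphs in a proper minor-closed class have $m=O(n)$ [11], so Lemma 1 gives the upper bound in case 1. In case 2, the class omits both $\mathsf{Th}_k$ and $\mathsf{Nk}_k$ for some $k$. In case 3, it omits all three graphs for some $k$. Theorem 2 and Lemma 1 then apply. ∎

### B. Power Grids with Large Loss

In each family, many disjoint paths join $a$ to $z$, but together they conduct no better than the line $az$. That line congests first, so the cuts overstate the value of $z$.

*Proof of Theorem 3.* Set $y_e=f_e=1$. In each graph, $a$ has degree $k+1$, the maximum degree is at most $2k$, and there are $k+1$ line-disjoint $a$–$z$ paths. The effective conductances between $a$ and $z$ are, respectively,

$$1+\frac{k}{k+1},\qquad \frac32,\qquad 2-2^{-k}.$$

For the last value, note that the function $i\mapsto i$ is harmonic on $\nabla_k$ away from $a$ and $z$. All three conductances are less than $2$.

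First take $c=(1,1,1,2)$, so that the saving equals $u_4$. Let every demand be $2$, except that $d_{z,4}=3k$. Let $\tilde g_{a,t}=d_{a,t}+k$, and let $\tilde g_{i,t}=d_{i,t}$ for $i\ne a$.

*The cut-based placement is $z$.* Without the second law, a battery at $z$ can receive $k$ units in each of the first three periods and then serve its local demand. Thus $\hat S(z)\ge3k$. Every other bus has $\hat S(b)\le d_{b,4}+\deg b\le2k+2<3k$.

*The true saving at $a$ is at least $k+3$.* Charge $k+3\le3k$ units from the local generator. In period 4, serve the local demand, set $\theta_a=1$, and set all other angles to zero. Each of the $k+1$ neighbors receives one unit and reduces its generation accordingly.

*The true saving at $z$ is at most $6$.* Consider a period $t\le3$ and normalize $\theta_z=0$. The line $az$ forces $\theta_a\le1$. At every bus other than $a$ and $z$, we have $(B\theta)_i=g_{i,t}-d_{i,t}\le0$. By the maximum principle, $\theta$ is bounded above by the harmonic function with values $1$ at $a$ and $0$ at $z$. The inflow at $z$ is therefore at most the effective conductance. Hence $-u_t\le2$ for $t\le3$, and $u_4\le6$.

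The ratio is at least $(k+3)/6$. The values of these bounded linear programs are continuous in $(c,\tilde g)$ on the set $\tilde g\ge d$. A small perturbation therefore makes the costs distinct and all surpluses positive, while $z$ remains the unique cut-based placement and the ratio stays above $k/6$. ∎

**Remark 1.** Large loss requires buses of high degree. A DC flow whose positive injections total at most one loads no line above one. So each true Maxflow at $b$ is at least $1/(\kappa\deg b)$ times its counterpart in (1), and $\Lambda_\kappa(G)\le\kappa\max_b\deg b$.

### C. Weakly-Cyclic and Outerplanar Power Grids

Our constant in Theorem 2 is very large. For two basic classes, direct arguments give small constants.

**Theorem 4.** *Let Assumptions 1 and 2 hold.*

1. *On a weakly-cyclic grid with uniform capacity and arbitrary positive admittances, $\hat S(b)\le2S(b)$ for every $b$.*
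2. *On an outerplanar grid with identical lines, $\Lambda_1(G)\le\rho_1(G)\le1+2\log_{3/2}n$.*

*Proof.* For part 1, orient each cycle consistently and let $x$ be a flow within the capacities. The DC flow with the same injections agrees with $x$ on bridges. On each cycle it equals $x_e-\alpha$ for a constant $\alpha$ satisfying $\sum_e(x_e-\alpha)/y_e=0$. Thus $\alpha$ is a weighted mean of the $x_e$, and no line carries more than twice its capacity. Now scale by one half, as in Lemma 1.

For part 2, a unit current between the ends of a line $az$ stays in the block containing that line. Unless $az$ is a bridge, this block is a polygon with noncrossing chords. Treat each of the at most two sides of $az$ separately.

For a line $e$, let $G_e$ consist of $e$ and everything beyond it on the chosen side. Either $G_e=e$, in which case we call $e$ a leaf, or $G_e$ is $e$ in parallel with a series of networks $G_{e_1},\dots,G_{e_r}$, where $r\ge2$. By induction, every $G_e$ has effective resistance in $[1/2,1]$. The potential drops therefore satisfy $\Delta_{e_j}=p_j\Delta_e$, with $\sum_jp_j=1$ and $p_j\le2/3$.

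Let $L_e\le n$ be the number of leaves of $G_e$. By concavity,

$$\sum_jp_j\big(1+\log_{3/2}L_{e_j}\big)\le1+\log_{3/2}\sum_jp_jL_{e_j}\le\log_{3/2}L_e .$$

By induction, the drops on the lines of $G_e$ other than $e$ sum to at most $\Delta_e\log_{3/2}L_e$. Since $\Delta_{az}\le1$, the bound follows. ∎

**Remark 2.** The scaling in Lemma 1 also works for several batteries whose admissible schedules form a convex set containing the idle schedule. The upper bounds on the loss in Theorems 1 and 4 therefore extend to several batteries with finite power and energy ratings.

## IV. Electrical Length under Excluded Minors

We now prove Theorem 2. In this section and the appendix, $G$ has neither $\mathsf{Th}_k$ nor $\mathsf{Nk}_k$ as a minor. Constants depend only on $k$ and $\kappa$, unless another parameter is displayed.

Fix admittances and a line $az$. Let $h$ be the potential of the unit current from $a$ to $z$, with $h(z)=0$. We call $h(i)$ the *height* of bus $i$. By the maximum principle and the proof of Lemma 1, all heights lie in $[0,1]$. Let $\Delta_e\ge0$ be the drop across $e$, and direct every line of positive drop downward.

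A *route* is a directed path from $a$ to $z$. The current is an acyclic unit flow, so it is a convex combination of routes. This gives a random route $\gamma$, as in the electric walk of [6], with

$$\Delta_e\le\mathbb P(e\in\gamma)=y_e\Delta_e\le\kappa\Delta_e. \tag{2}$$

In particular, $\|Qh\|_1\le\mathbb E|\gamma|$, where $|\gamma|$ is the number of lines of $\gamma$.

Put $\ell=k^2+k$. The *trace* of a route in an interval $I$ is the subpath formed by its internal buses with height in $I$. The route is *heavy* in $I$ if this trace has at least $\ell$ buses.

**Lemma 2.** *There is a constant $K\ge1$ such that $\mathbb P(\gamma\text{ is heavy in }I)\le K|I|$ for every interval $I$.*

Thus little current can take many steps within a narrow range of heights. This is the only place where necklaces need to be excluded.

Set $\delta=1/(12K\ell^2)$ and $\beta=3\ell\delta^{-\ell}$. A *track* $w$ is a path of $2\ell$ consecutive internal buses of some route, whose total drop is at most $\beta$ times the drop $\Delta_w$ of its middle line. We call that line its *jump*.

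**Lemma 3.** *We have $\mathbb E|\gamma|\le12\ell+6\ell\sum_w\mathbb P(w\subseteq\gamma)$, where the sum runs over all tracks.*

It remains to count tracks. The *span* of a track is the closed interval between its lowest and highest heights. Its *gap* is the open interval between the heights of the ends of its jump. A track $w'$ is *inside* $w$ if the span of $w'$ lies in the gap of $w$. Two tracks are *separated* if their spans are disjoint.

A *nest of depth one* is a single track, which is its root. A *nest of depth $r+1$* consists of a root track and two nests of depth $r$ whose roots are separated and inside it. Let $D$ be the largest depth of a nest, with $D=0$ if there are no tracks.

**Lemma 4.** *We have $\sum_w\mathbb P(w\subseteq\gamma)\le72K\beta^2D$.*

So the current can be long only if its jumps form a deep binary hierarchy. The last lemma turns such a hierarchy into a minor.

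**Lemma 5.** *If $G$ also has no $\nabla_k$ minor, then $D$ is bounded by a function of $k$.*

*Proof of Theorem 2.* By (2) and Lemmas 3 and 4,

$$\|Qh\|_1\le12\ell+432\,\ell K\beta^2D .$$

A nest of depth $D$ has $2^D-1$ distinct jumps, so $D\le\log_2(m+1)\le2\log_2n$. This proves the first bound. Lemma 5 gives the second. ∎

## V. Conclusion

We asked how much saving is lost by placing a battery according to cuts alone. For comparable lines, the worst-case loss factor on a proper minor-closed class is bounded, logarithmic, or of order $\sqrt n$. Theta graphs and necklaces are the only causes of square-root loss, and outerplanar graphs are the only further cause of unbounded loss. Weakly-cyclic grids thus belong to a larger, exactly described family of classes on which cuts determine the value of every site up to a constant factor.

The constants in Theorem 2 come from sunflower and Ramsey arguments and are too large for numerical use. Their true dependence on $k$ and $\kappa$ remains open, as does the loss under typical rather than worst-case demand.

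## Appendix

### A. Proof of Lemma 2

We use the sunflower lemma of Erdős and Rado [12] in the following form. For all $L$ and $r\ge2$ there is a number $\sigma(L,r)$ such that every list of $\sigma(L,r)$ sets of size at most $L$ has $r$ entries whose pairwise intersections all equal one set, the *kernel*. Repetitions are allowed, since $r$ equal sets have this property.

**Lemma 6.** *There are no $k$ routes whose traces in a common interval $I$ are pairwise bus-disjoint and have at least $k$ buses each.*

*Proof.* Suppose such routes exist. Let $X$ be the union of their parts before the traces, and let $Y$ be the union of their parts after the traces. Then $X$ is connected and consists of $a$ and internal buses above $I$. Likewise, $Y$ is connected and consists of $z$ and internal buses below $I$. They are disjoint from each other and from the traces. Contracting $X$ and $Y$, keeping $az$, and shortening the traces gives $\mathsf{Th}_k$, a contradiction. ∎

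Let $n_I$ denote the number of buses in the trace of a route in $I$.

**Lemma 7.** *For every $L$ there is a constant $K_0(L)$ such that $\mathbb P(\ell\le n_I(\gamma)\le L)\le K_0(L)|I|$ for every interval $I$.*

*Proof.* Take a maximal family of routes with $\ell\le n_I\le L$ whose traces are pairwise line-disjoint. Suppose it has at least $\sigma(L,\ell)$ members. Then the bus sets of $\ell$ traces form a sunflower with some kernel $Z$.

*Case 1: $|Z|\le k$.* Removing the heights of $Z$ splits $I$ into at most $k+1$ intervals. Each trace has at least $k^2$ buses outside $Z$, so it has at least $k$ in one of these intervals. At least $k$ traces select the same interval, and they are bus-disjoint there. This contradicts Lemma 6.

*Case 2: $|Z|\ge k+1$.* Let $j_0,\dots,j_k$ be the highest $k+1$ buses of $Z$, in descending order. Between $j_{i-1}$ and $j_i$, the traces give $\ell$ internally disjoint paths. At most one is a single line, because $G$ is simple and the traces are line-disjoint. Paths for different $i$ have their internal buses at different heights. Take the parts of one route from $a$ to $j_0$ and from $j_k$ to $z$. With $az$, they close this chain into an $\mathsf{Nk}_k$ minor, a contradiction.

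The traces in the family therefore contain at most $L\sigma(L,\ell)$ lines, each with drop at most $|I|$. By maximality, every route with $\ell\le n_I\le L$ uses one of them. By (2), we may take $K_0(L)=\kappa L\sigma(L,\ell)$. ∎

We now remove the upper limit $L$. Put

$$r=2\ell+(2\ell+1)k,\qquad M=\sigma(2\ell,r),\qquad s=2M .$$

Partition a bounded interval $I$ into $s$ intervals of equal length, called cells. A cell $J$ is *special* if some route $P_J$ is heavy in $J$, but is heavy neither in the part of $I$ above $J$ nor in the part below $J$.

We claim that fewer than $M$ cells are special. For a special cell $J$, let $X_J$ be the set of cells in which $P_J$ has an internal bus. Then $J\in X_J$ and $|X_J|\le2\ell$. If $M$ cells were special, $r$ of these sets would form a sunflower with a kernel $Z$ of at most $2\ell$ cells.

At least $(2\ell+1)k$ of the corresponding special cells lie outside $Z$. Deleting the cells of $Z$ leaves at most $2\ell+1$ intervals, so one of them contains $k$ of these special cells. In that interval, their $k$ routes are heavy and visit disjoint sets of cells. This contradicts Lemma 6 and proves the claim.

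Let $H_J$ be the event that $\gamma$ is heavy in $J$. Let $\mathcal E$ be the event that $\ell\le n_{I'}(\gamma)\le s\ell$ for some union $I'$ of consecutive cells. Lemma 7 gives $\mathbb P(\mathcal E)\le s^2K_0(s\ell)|I|$. We have the pointwise inequality

$$
1_{H_I}\le1_{\mathcal E}+\frac12\sum_J1_{H_J}+\frac12\sum_{J\text{ special}}1_{H_J}. \tag{3}
$$

To check it, suppose that $\gamma$ is heavy in $I$.

- If it is heavy in two cells or in a special cell, the last two terms total at least one.
- If it is heavy in no cell, then $\mathcal E$ holds with $I'=I$.
- If it is heavy in exactly one cell, which is not special, then it is heavy in the part of $I$ above or below that cell. This part contains no heavy cell, so $\mathcal E$ holds.

Let $K^*$ be the supremum of $\mathbb P(H_I)/|I|$ over bounded intervals of positive length. It is finite, since $H_I$ is impossible when $|I|$ is less than the smallest positive drop. Taking expectations in (3) gives

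$$K^*\le s^2K_0(s\ell)+\frac12K^*+\frac{M}{2s}K^*=s^2K_0(s\ell)+\frac34K^* .$$

Lemma 2 follows with $K=4s^2K_0(s\ell)$. ∎

### B. Proof of Lemma 3

Set aside the first $\ell$ and last $\ell$ lines of $\gamma$. Call a remaining line $e$ *bad* if the next $\ell$ lines of $\gamma$ all have drop less than $\delta\Delta_e$, or if the previous $\ell$ lines all do.

In the first case, $\gamma$ is heavy in the closed interval of length $\ell\delta\Delta_e$ that extends downward from the lower end of $e$. In the second, it is heavy in the corresponding interval above the upper end. These intervals depend only on $e$. By Lemma 2 and (2), the expected number of bad lines is at most

$$2K\ell\delta\sum_e\Delta_e\le\frac{\mathbb E|\gamma|}{6\ell}.$$

Cut the remaining lines into consecutive blocks of $3\ell$ lines, ignoring any remainder. There are at least $|\gamma|/(3\ell)-2$ blocks. Consider a block with no bad line, and let $e$ have the largest drop in its middle third.

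From any line in the first third, we can move forward by at most $\ell$ positions to a line whose drop is at least $\delta$ times as large. After at most $\ell$ such moves we land in the middle third. The same holds backward from the last third. So every line of the block has drop at most $\delta^{-\ell}\Delta_e$, and $e$ is the jump of a track contained in $\gamma$.

Different blocks give different tracks. Hence

$$\sum_w\mathbb P(w\subseteq\gamma)\ge\frac{\mathbb E|\gamma|}{3\ell}-2-\frac{\mathbb E|\gamma|}{6\ell},$$

which is the claimed inequality. ∎

### C. Proof of Lemma 4

We adapt the standard packing argument for porous sets. For $1\le r\le D$, let $W_r$ be the set of tracks $w$ for which the deepest nest rooted at $w$ has depth exactly $r$.

Fix $w\in W_r$. No two members of $W_r$ inside $w$ are separated, since $w$ would then root a nest of depth $r+1$. Their spans are therefore pairwise intersecting intervals, and they share a point $p_w$ in the gap of $w$. If there are no such members, choose $p_w$ anywhere in the gap.

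The point $p_w$ splits the gap into two open intervals. Let $O_w$ be the middle third of a longer one. Then $|O_w|\ge\Delta_w/6$, and $O_w$ is at distance at least $\Delta_w/6$ from $p_w$ and from both ends of the gap.

Suppose that $w,w'\in W_r$ and $\tau\in O_w\cap O_{w'}$. The span of $w'$ contains $\tau$ and has length at most $\beta\Delta_{w'}$. If this length were less than $\Delta_w/6$, then $w'$ would be inside $w$ and its span would miss $p_w$. This is impossible, so

$$\Delta_{w'}\ge\Delta_w/(6\beta). \tag{4}$$

Now fix $\tau$ and consider the tracks $w\in W_r$ with $\tau\in O_w$, if there are any. Let $\varepsilon$ be their largest value of $\Delta_w$. By (4), each has $|O_w|\ge\varepsilon/(36\beta)$. A route contains at most one of them, because only one of its lines crosses height $\tau$. A route that contains one is heavy in $[\tau-\beta\varepsilon,\tau+\beta\varepsilon]$. Lemma 2 gives

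$$\sum_{w\in W_r:\ \tau\in O_w}\frac{\mathbb P(w\subseteq\gamma)}{|O_w|}\le\frac{36\beta}{\varepsilon}\cdot2K\beta\varepsilon=72K\beta^2 .$$

Integrating over $\tau\in[0,1]$ and summing over $r$ proves the lemma. ∎

### D. Proof of Lemma 5

Removing the jump of a track leaves an upper half and a lower half, each with $\ell$ buses. Let $w$ and $w'$ be separated, with $w$ higher. We call them *linked* if both of the following hold:

- some directed path runs from the upper half of $w$ to the upper half of $w'$;
- some directed path runs from the lower half of $w$ to the lower half of $w'$.

A nest is *linked* if every two separated tracks in it are linked. We first find a deep linked nest and then extract $\nabla_k$ from it.

**Step 1: among $q$ pairwise separated tracks, two are linked.** Here $q$ is the Ramsey number $R(k,k)$. If no two are linked, color each pair by a condition that it fails. Ramsey's theorem gives $k$ halves, all upper or all lower, with no directed path from any one to another.

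Extend each half to a route. The part of one route before its half cannot meet another half, or the part of another route after its half. Either meeting would give a directed path between two halves. Similarly, the part after a half meets no other half. Contracting the union of the initial parts and the union of the final parts now gives $\mathsf{Th}_k$, as in Lemma 6. This is a contradiction.

**Step 2: depth is subadditive.** Define the depth of a set of tracks as the largest depth of a nest in it, and as zero for the empty set. We claim that if a nest of depth $r$ is colored red and blue, the depths of the two color classes sum to at least $r$ (compare [10, 3.2]).

This is clear for $r=1$. For $r>1$, suppose the root is red. Let $(r_1,b_1)$ and $(r_2,b_2)$ be the red and blue depths in the two subnests. In the whole nest, the red depth is at least $1+\min(r_1,r_2)$ and the blue depth is at least $\max(b_1,b_2)$. The claim follows by induction. Consequently, the depth of a union is at most the sum of the depths.

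**Step 3: deep nests contain deep linked nests.** Put $\psi(r)=r\,2^{4^r}$. Let $X$ and $Y$ be sets of depth at least $\psi(r)$, with every member of $X$ separated from every member of $Y$. We claim that they have subsets $X'$ and $Y'$ of depth at least $r$ such that either all pairs in $X'\times Y'$ are linked or none are.

Take a nest $X_0\subseteq X$ of depth $2r$. It has fewer than $4^r$ tracks. Classify the members of $Y$ by the subset of $X_0$ to which they are linked. By Step 2, some class $Y'$ has depth at least $r$. By Step 2 again, its associated subset of $X_0$ or the complement has depth at least $r$. Take this set as $X'$.

Define $\varphi(1)=1$ and $\varphi(r+1)=q+\psi^{(q^2)}(\varphi(r))$, where the superscript denotes iteration. We show by induction that a nest of depth $\varphi(r)$ contains a linked nest of depth $r$. The case $r=1$ is trivial.

In a nest of depth $\varphi(r+1)$, choose $q$ of the subnests that begin $q$ levels below the root. Apply the claim to each pair of them in turn, shrinking the two sets each time. This leaves $q$ sets of depth at least $\varphi(r)$, and between any two of them either all pairs are linked or none are. By Step 1, some two sets are completely linked. Each contains a linked nest of depth $r$. Adding the original root gives a linked nest of depth $r+1$.

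**Step 4: a linked nest of depth $2k+3$ gives a $\nabla_k$ minor.** A *frame of order zero* is a track. A *frame of order $r+1$* consists of a track and three pairwise separated objects inside it. From top to bottom, these are a frame of order $r$, a track called a *marker*, and another frame of order $r$.

Using three of the four subnests two levels below the root, we see by induction that a nest of depth $2r+1$ contains a frame of order $r$. In the same way, our nest contains a frame of order $k$, with one further marker above it and one below it.

Number the markers $v_0,\dots,v_{2^k}$ from the top. The other tracks of the frame correspond to the lines $ij$ of $\nabla_k$, with $i<j$. The track $w_{ij}$ lies entirely below $v_i$ and entirely above $v_j$. For $i\le p<j$, the track $w_{p,p+1}$ equals $w_{ij}$ or is inside it.

Choose $\tau_p$ in the gap of $w_{p,p+1}$, and put $\tau_{-1}=+\infty$ and $\tau_{2^k}=-\infty$. The marker $v_i$ lies in the band of heights $(\tau_i,\tau_{i-1})$. Let $C_i$ be the component containing $v_i$ in the subgraph induced by the buses of that band. The sets $C_i$ are connected and pairwise disjoint.

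The upper end of the jump of $w_{ij}$ lies above $\tau_i$ and below $v_i$. Since $v_i$ and $w_{ij}$ are linked, a directed path runs from $v_i$ to this end. Heights decrease along the path, so it stays in the band and the end belongs to $C_i$. Symmetrically, the lower end lies below $\tau_{j-1}$ and has a directed path to $v_j$, so it belongs to $C_j$.

Thus a line joins $C_i$ to $C_j$ for every line $ij$ of $\nabla_k$, and $G$ has a $\nabla_k$ minor. If $G$ has no such minor, Steps 3 and 4 give $D<\varphi(2k+3)$. ∎
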